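# SHARP SOBOLEV THRESHOLDS FOR OPTIMALITY CONDITIONS AND METRIC REGULARITY IN CONE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitzian cone constraints, Mordukhovich and Nghia obtained a fuzzy subgradient estimate for supremum functions, a qualified fuzzy multiplier rule, and an estimate of the exact regularity bound. Each can be stated through regular subgradients of the scalarized constraint mapping. We determine how far these statements extend to continuous constraints on $\mathbb R^n$ whose scalarizations are locally of class $W^{s,p}$, where $s>0$ and $1\le p<\infty$. For $n\ge2$, the supremum estimate and the scalarized regularity estimate hold throughout this class if and only if $(2s-1)p\ge 2n-1$. For $n\ge3$ and $sp>n$, the multiplier rule holds throughout the class if and only if $(2s-1)p\ge 2n-3$. The lower bounds come from a self-similar system of two inequalities. The sufficiency of the second condition rests on an inequality of the kind that bounds the overhang of a stack of blocks.

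**Key words:** cone-constrained optimization, semi-infinite programming, scalarization, fuzzy multiplier rules, metric regularity, Sobolev spaces

**MSC subject classifications:** 49J52, 49J53, 46E35, 90C34, 90C46

## 1 Introduction

This paper concerns the cone-constrained program

$$
\text{minimize }\ \vartheta(x)\ \text{ subject to }\ f(x)\in-\Theta,\quad x\in\Omega. \tag{1.1}
$$

Here $f$ maps an open set $U\subset\mathbb R^n$ into a Banach space $Y$, the cone $\Theta\subset Y$ is closed and convex, $\Omega$ is closed, and $\vartheta$ is lower semicontinuous (l.s.c.). We write $\Theta_+$ for the cone of functionals $y^*\in Y^*$ that are nonnegative on $\Theta$, and $\Xi$ for its intersection with the unit sphere.

Mordukhovich and Nghia [10, Theorems 3.2, 5.2 and 6.1] established the following three assertions for *locally Lipschitzian* $f$. The first two were proved there for all Asplund decision spaces.

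**(S)** *Supremum estimate.* Let $\emptyset\ne\Lambda\subset\Theta_+$, and let $\psi:=\sup_{y^*\in\Lambda}\langle y^*,f\rangle$ be finite at $\bar x$. For every $x^*\in\partial\psi(\bar x)$ and $\varepsilon>0$ there are $x_\varepsilon\in\mathbb B_\varepsilon(\bar x)$ and $y^*\in\operatorname{co}\Lambda$ with

$$
x^*\in\widehat\partial\langle y^*,f\rangle(x_\varepsilon)+\varepsilon\mathbb B,\qquad |\langle y^*,f(x_\varepsilon)\rangle-\psi(\bar x)|<\varepsilon .
$$

**(K)** *Qualified fuzzy multiplier rule.* Let $\bar x$ be a local solution to (1.1). For every $\varepsilon>0$ there are $x_0,x_1,x_\varepsilon\in\mathbb B_\varepsilon(\bar x)$ and $y^*\in\Theta_+$ with $|\vartheta(x_0)-\vartheta(\bar x)|\le\varepsilon$, $x_1\in\Omega$, and

$$
0\in\widehat\partial\vartheta(x_0)+\widehat\partial\langle y^*,f\rangle(x_\varepsilon)+\widehat N(x_1;\Omega)+\varepsilon\mathbb B,\qquad |\langle y^*,f(x_\varepsilon)\rangle|\le\varepsilon .
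$$

**(R)** *Scalarized regularity estimate.* Let $f(\bar x)\in-\Theta$ and $F(x):=f(x)+\Theta$. Then

$$
\operatorname{reg}F(\bar x,0)\le a(\bar x):=\inf_{\eta>0}\sup\Big\{\frac1{|x^*|}\ \Big|\ x^*\in\widehat\partial\langle y^*,f\rangle(x),\ x\in\mathbb B_\eta(\bar x),\ y^*\in\Xi,\ |\langle y^*,f(\bar x)\rangle|<\eta\Big\}.
$$

In all three, the constraints are first combined into one function, and that function is subdifferentiated at *one point*. Conditions that allow each constraint its own point are known for merely semicontinuous data. See Borwein, Treiman and Zhu [1], Ngai and Théra [11], and Nghia [12] for multiplier rules, and Pérez-Aros [14, Theorem 3.8] for arbitrary suprema. Likewise, coderivatives characterize metric regularity for all closed-graph mappings between Asplund spaces [9, Chapter 4]. The standard passage from coderivatives to scalarizations, however, uses Lipschitz continuity [9, Theorem 1.90].

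Locally Lipschitzian functions form the class $W^{1,\infty}_{\rm loc}$, so it is natural to ask which other Sobolev classes suffice. Let $\mathcal W^{s,p}(U)$ be the space of continuous functions on $U$ that belong locally to $W^{s,p}$, with the Sobolev–Slobodeckij norm when $s$ is not an integer. We say that the constraints in (1.1) are *of class* $\mathcal W^{s,p}$ if $f$ is continuous and $\langle y^*,f\rangle\in\mathcal W^{s,p}(U)$ for each $y^*\in\Theta_+$.

**Theorem 1.1 (exact Sobolev thresholds).** *Let $s>0$ and $1\le p<\infty$.*

**(i)** *Let $n\ge2$. Each of the assertions* (S) *and* (R) *holds for all constraints of class $\mathcal W^{s,p}$ if and only if*

$$
(2s-1)p\ge 2n-1. \tag{1.2}
$$

**(ii)** *Let $n\ge3$ and $sp>n$. Assertion* (K) *holds for all problems with constraints of class $\mathcal W^{s,p}$ if and only if*

$$
(2s-1)p\ge 2n-3. \tag{1.3}
$$

*The sufficiency in* (ii) *also holds for $n=2$. The counterexamples have $Y=\mathbb R^2$ and $\Theta=\mathbb R^2_+$, and in* (ii) *they have a linear cost and $\Omega=\mathbb R^n$.*

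Thus, for (S) and (R), bounded gradients may be replaced by gradients in $L^{2n-1}$, and no smaller exponent works. For (K) in dimension $n\ge4$ the exact exponent is $2n-3$. In the Hilbertian scale $H^s$, assertion (K) holds as soon as $s>n/2$, whereas (S) and (R) require exactly $s\ge n/2+1/4$. We know of no earlier results on these assertions in the Sobolev scale with $p<\infty$.

The difficulty is that a smooth penalty leaves a remainder of order $\|f(u)-f(x)\|^2$. For the functions considered here, this need not be $o(|u-x|)$. We show that the exceptional points can be covered by balls on which the oscillations $\delta_i$ of the constraints have small $\sum\delta_i$ under (1.2), and small $\sum\delta_i^3$ in the setting of (ii).

Several ingredients have earlier sources. The reduction to finitely many constraints and the dual formula for the distance to $F(x)$ follow [10]. The covering argument is of the type used for dimension distortion by Sobolev mappings [4, 7]. The comparison of second moment and spread in Lemma 4.2 adapts the method of Paterson, Peres, Thorup, Winkler and Zwick [13] for the maximum overhang problem; see also [5]. Our counterexample, made of nested cells joined by arcs, is in the tradition of Whitney's example [15].

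Section 2 collects the tools. Sections 3, 4 and 5 prove (S), (K) and (R), respectively. The estimates of Sections 3 and 4 allow arbitrary index sets with no uniformity in the index, so they apply directly to semi-infinite programs. Section 6 proves the lower bounds.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B_r(x)$ is a closed ball, $\mathbb B:=\mathbb B_1(0)$, and $t_+:=\max\{t,0\}$, taken componentwise for vectors. We use the conventions $1/0=\infty$ and $\sup\emptyset=0$.

## 2 Tools of Variational Analysis and Sobolev Spaces

The *regular subdifferential* $\widehat\partial\varphi(x)$ consists of all $x^*$ such that $\varphi(u)\ge\varphi(x)+\langle x^*,u-x\rangle-o(|u-x|)$. The *limiting subdifferential* $\partial\varphi(\bar x)$ consists of the limits of regular subgradients at points $x_k\to\bar x$ with $\varphi(x_k)\to\varphi(\bar x)$. The regular normal cone $\widehat N(\cdot;\Omega)$ is the regular subdifferential of the indicator function of $\Omega$. The *exact regularity bound* $\operatorname{reg}F(\bar x,0)$ is the infimum of all $\mu>0$ such that $d(x;F^{-1}(y))\le\mu\, d(y;F(x))$ for $(x,y)$ near $(\bar x,0)$. It equals $\infty$ if there is no such $\mu$.

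The *slope* of a continuous function (see [6]) is

$$
\operatorname{sl}\varphi(x):=\limsup_{u\to x}\frac{(\varphi(x)-\varphi(u))_+}{|u-x|}.
$$

We use three standard facts.

**(F1)** If $x^*\in\widehat\partial\varphi(x)$, then $\operatorname{sl}\varphi(x)\le|x^*|$. Adding an $L$-Lipschitzian function changes the slope by at most $L$.

**(F2)** If $\operatorname{sl}\varphi(x)<c$, then $\varphi$ has regular subgradients of norm less than $c$ at points arbitrarily close to $x$.

**(F3)** If $\varphi$ is continuous on $\mathbb B_r(x)$ and $\operatorname{sl}\varphi\ge c>0$ in its interior, then $\min_{\mathbb B_r(x)}\varphi\le\varphi(x)-cr$.

The first is immediate. For (F2), take $c'$ strictly between the slope and $c$, minimize $\varphi+c'(|\cdot-x|^2+\delta^2)^{1/2}$ over a small ball, and let $\delta\downarrow0$. For (F3), note that $\varphi+c'|\cdot-x|$ has no interior minimizer when $0<c'<c$.

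Now let $\varphi\colon U\to\mathbb R^m$ have components in $\mathcal W^{s,p}(U)$. For a ball $B\subset U$ put

$$
e(B):=\int_B|\nabla^s\varphi|^p\quad\text{or}\quad e(B):=\iint_{B\times B}\frac{|\nabla^{\lfloor s\rfloor}\varphi(x)-\nabla^{\lfloor s\rfloor}\varphi(u)|^p}{|x-u|^{n+(s-\lfloor s\rfloor)p}}\,dx\,du,
$$

according as $s$ is an integer or not. Suppose that $sp>n$, or that $p=1$ and $s=n$. The Sobolev embedding theorem, the Bramble–Hilbert lemma [2] and scaling give a polynomial mapping $P_B$ of degree less than $s$ with

$$
\max_B|\varphi-P_B|^p\le Cr^{sp-n}e(B), \tag{2.1}
$$

where $r$ is the radius of $B$.

Put $\omega(x,r):=\operatorname{diam}\varphi(\mathbb B_r(x))$. We call $x$ a *rough point* of $\varphi$ if $\limsup_{r\downarrow0}\omega(x,r)^2/r>0$.

**Lemma 2.1 (covering of rough points).** *Let $n\ge2$, $q\in\{1,3\}$, and $(2s-1)p\ge2n-q$. If $q=3$, assume also that $sp>n$. Let $Z\subset U$ be compact, $A\ge1$, and $\eta>0$. Then the rough points in $Z$ are covered by the interiors of countably many balls $\mathbb B_{r_i}(z_i)$ with $z_i\in Z$, $r_i\le\eta$, $\mathbb B_{Ar_i}(z_i)\subset U$, and*

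$$
\sum_i\omega(z_i,Ar_i)^q\le\eta .
$$

**Proof.** The assumption says that $sp-n\ge(p-q)/2$, and (2.1) is available in every case considered. By countable additivity, it suffices to cover the set of $x\in Z$ where the upper limit defining roughness exceeds a fixed $b>0$.

Fix $r_0\le1$ such that the closed $r_0$-neighborhood of $Z$ lies in $U$. Since polynomials of degree less than $s$ form a finite-dimensional space, there is $C_0$ such that their oscillation on $\mathbb B_{\theta r}(x)$ is at most $C_0\theta$ times their oscillation on $\mathbb B_r(x)$ for $0<\theta<1$. Fix $\theta\in(0,1)$ with $C_0\theta^{1/4}\le1/2$.

Take a point $x$ of our set and a small $t$ with $\omega(x,t)^2>bt$. Let $t'$ maximize $\omega(x,r)/r^{3/4}$ over $r\in[t,r_0]$. Then $\omega(x,t')^2>bt'$. Moreover $t'\to0$ as $t\to0$, because the maximum tends to infinity. Put $r:=t'/\theta$ and $B:=\mathbb B_r(x)$. By maximality,

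$$
\omega(x,r)\le\theta^{-3/4}\omega(x,t'),\qquad \delta:=\omega(x,5Ar)\le(5A/\theta)^{3/4}\omega(x,t')
$$

once $t$ is small enough. Writing $M:=\max_B|\varphi-P_B|$, we get

$$
\omega(x,t')\le C_0\theta\big(\omega(x,r)+2M\big)+2M\le\tfrac12\omega(x,t')+3M .
$$

Hence $\delta^p\le Cr^{sp-n}e(B)$ and $\delta^2\ge b\theta r$. If $q\le p$, divide the first inequality by $\delta^{p-q}$ and use the second. If $q>p$, use $\delta\le1$, which holds for small $t$. In both cases we obtain arbitrarily small balls $B=\mathbb B_r(x)$ with

$$
(b\theta r)^{q/2}\le\omega(x,5Ar)^q\le Ce(B), \tag{2.2}
$$

where $C$ does not depend on $x$ or $r$.

By the Vitali covering lemma, among such balls of radius at most $r_*$ there is a disjoint sequence $B_i$ whose open fivefold dilates cover our set. It remains to see that $\sum e(B_i)\to0$ as $r_*\to0$.

For noninteger $s$, this sum is bounded by the integral of a fixed integrable function over $\{|x-u|\le2r_*\}$. For integer $s$, (2.2) bounds the sum of the $(q/2)$th powers of the radii. Since $q/2<n$, the measure of $\bigcup B_i$ tends to zero, and so does $\sum e(B_i)$. $\triangle$

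## 3 Supremum Functions with Sobolev Data

Under (1.2), the values taken at rough points form a null set. We can therefore choose a penalty that has no curvature near those values.

**Theorem 3.1 (supremum estimate for Sobolev functions).** *Let $n\ge2$ and assume* (1.2). *Let $\varphi_t\in\mathcal W^{s,p}(U)$ for $t$ in a nonempty set $T$, and let $\psi:=\sup_t\varphi_t$ be finite at $\bar x$. For every $x^*\in\partial\psi(\bar x)$ and $\varepsilon>0$ there are $x_\varepsilon\in\mathbb B_\varepsilon(\bar x)$ and a finite convex combination $\widetilde\varphi$ of the $\varphi_t$ such that*

$$
x^*\in\widehat\partial\widetilde\varphi(x_\varepsilon)+\varepsilon\mathbb B,\qquad|\widetilde\varphi(x_\varepsilon)-\psi(\bar x)|<\varepsilon .
$$

*In particular,* (S) *holds for constraints of class $\mathcal W^{s,p}$.*

**Proof.** By the definition of $\partial\psi$, we may assume that $x^*\in\widehat\partial\psi(\bar x)$. Put $w(x):=-\langle x^*,x-\bar x\rangle+\frac\varepsilon2|x-\bar x|$. Choose $r<\min\{1,\varepsilon\}$ so that on $B:=\mathbb B_r(\bar x)\subset U$ we have

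$$
|w|<\varepsilon/4,\qquad \psi+w\ge\psi(\bar x)+\tfrac\varepsilon4|\cdot-\bar x| .
$$

Set $\gamma:=\varepsilon r/16$. By compactness there are members $\varphi_1,\dots,\varphi_m$ of the family whose maximum $\psi_0$ satisfies

$$
\psi_0+w>\psi(\bar x)+\tfrac\varepsilon4|\cdot-\bar x|-\gamma\quad\text{on }B. \tag{3.1}
$$

Let $\mathcal R$ be the set of rough points of $\varphi=(\varphi_1,\dots,\varphi_m)$ in $B$. By Lemma 2.1 with $q=1$, the set $\bigcup_j\varphi_j(\mathcal R)$ lies in open sets $O\subset\mathbb R$ of arbitrarily small measure.

Fix $k$ with $m/k<\gamma$, and a compact interval containing all the sets $\varphi_j(B)$ in its interior. On this interval define a $C^{1,1}$ function $\pi$ by

$$
\pi''(t)=k^2e^{kt}\ \text{ for a.e. }t\notin O,\qquad \pi''=0\ \text{ on }O,
$$

with the same value and derivative as $e^{kt}$ at the left endpoint. Then $\pi>0$ and $\pi'>0$. Put

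$$
\Psi:=\frac1k\log\sum_j\pi(\varphi_j),\qquad\lambda_j:=\frac{\pi'(\varphi_j)}{k\sum_l\pi(\varphi_l)},\qquad\sigma:=\sum_j\lambda_j .
$$

As the measure of $O$ tends to zero, $\pi$ converges to $e^{kt}$ in $C^1$. For the exponential itself, $\sigma=1$ and both $\Psi$ and $\sum\lambda_j\varphi_j$ are within $m/k$ of $\psi_0$. We may thus choose $O$ so that, on $B$,

$$
|\Psi-\psi_0|<\gamma,\qquad\Big|\sum_j\frac{\lambda_j}\sigma\varphi_j-\psi_0\Big|<\gamma,\qquad\frac{\varepsilon/2+|\sigma-1|\,|x^*|}{\sigma}<\varepsilon . \tag{3.2}
$$

Let $\widehat x$ minimize $\Psi+w$ over $B$. Then $(\psi_0+w)(\widehat x)<\psi(\bar x)+2\gamma$. By (3.1), $\widehat x$ is interior to $B$ and $|\psi_0(\widehat x)-\psi(\bar x)|<2\gamma+\varepsilon/4$. For each $j$,

$$
\pi(\varphi_j(u))=\pi(\varphi_j(\widehat x))+\pi'(\varphi_j(\widehat x))\big(\varphi_j(u)-\varphi_j(\widehat x)\big)+o(|u-\widehat x|).
$$

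Indeed, if $\widehat x\notin\mathcal R$, the quadratic remainder is $o(|u-\widehat x|)$. If $\widehat x\in\mathcal R$, then $\pi$ is affine near $\varphi_j(\widehat x)$.

Freeze $\lambda_j$ and $\sigma$ at $\widehat x$ and put $\widetilde\varphi:=\sigma^{-1}\sum\lambda_j\varphi_j$. Concavity of the logarithm gives

$$
\Psi(u)-\Psi(\widehat x)\le\sigma\big(\widetilde\varphi(u)-\widetilde\varphi(\widehat x)\big)+o(|u-\widehat x|).
$$

So $\sigma\widetilde\varphi+w$ has slope zero at $\widehat x$. By (F1) and (3.2), the slope of $\widetilde\varphi-\langle x^*,\cdot\rangle$ at $\widehat x$ is less than $\varepsilon$. Also $|\widetilde\varphi(\widehat x)-\psi(\bar x)|<3\gamma+\varepsilon/4<\varepsilon$. It remains to apply (F2). $\triangle$

## 4 Qualified Fuzzy Optimality Conditions under Sobolev Constraints

Under (1.3) the rough values need not form a null set, so a different argument is needed. If the multiplier rule fails, we construct a random descent process along which the cost decreases. The cost then serves as a clock: the process uses the covering balls in a fixed order, each at most once. Such a process accumulates little variance when $\sum\delta_i^3$ is small.

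The first lemma supplies the clock.

**Lemma 4.1 (common descent with a Lipschitzian function).** *Let $\vartheta$ be Lipschitzian and $\psi$ continuous on an open set. If every convex combination of them has slope at least $c$ throughout this set, then so does $\max\{\vartheta,\psi\}$.*

**Proof.** Suppose that the maximum has slope less than some $c'<c$ at $\bar x$. Both functions are then active at $\bar x$, and we may assume that they vanish there. Put $\vartheta_1:=\vartheta+c'|\cdot-\bar x|$ and $\psi_1:=\psi+c'|\cdot-\bar x|$.

In a small closed ball around $\bar x$, this is the only point where $\vartheta_1\le0$ and $\psi_1\le0$. Hence minimizers $x_k$ of $\psi_1+k(\vartheta_1)_+^2$ over the ball converge to $\bar x$. For large $k$ put $b:=2k\,\vartheta_1(x_k)_+$. Since $\vartheta_1$ is Lipschitzian, $\psi_1+b\vartheta_1$ has slope zero at $x_k$. Thus $\operatorname{sl}(\psi+b\vartheta)(x_k)\le(1+b)c'$, a contradiction. $\triangle$

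The second lemma is a version of the overhang estimate of [13] that allows drift and moves of different sizes.

**Lemma 4.2 (variance of localized moves).** *Let $Y_0,\dots,Y_I$ be real random variables on a finite probability space, with values in an interval of length $W$. Suppose that*

$$
Y_i=Y_{i-1}+b_i+\xi_i,\qquad\mathbb E[\xi_i\mid Y_{i-1},b_i]=0 .
$$

*For each $i$ in a subset $I_1\subset\{1,\dots,I\}$, suppose that there is a deterministic interval $J_i$ of length at most $\delta_i$ that contains $Y_{i-1}+b_i$ and $Y_i$ whenever $\xi_i\ne0$. Then*

$$
\sum_{i\in I_1}\mathbb E\xi_i^2\le\Big(\sum_{i\in I_1}\delta_i^3\Big)^{1/2}\Big(2W+4\sum_{i=1}^I\mathbb E|b_i|\Big)^{1/2}.
$$

**Proof.** Define the spread $\mathcal S(V):=\mathbb E|V-V'|$, where $V'$ is an independent copy of $V$. For $V_i:=Y_{i-1}+b_i$ we have $\mathcal S(V_i)\ge\mathcal S(Y_{i-1})-2\mathbb E|b_i|$.

Let $\mu_i$ and $\nu_i$ be the laws of $V_i$ and $Y_i$, and put

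$$
d_i(t):=\mathbb E|Y_i-t|-\mathbb E|V_i-t| .
$$

This function is piecewise affine, compactly supported, and nonnegative by Jensen's inequality. Its distributional second derivative is $2(\nu_i-\mu_i)$. Therefore

$$
\mathcal S(Y_i)-\mathcal S(V_i)=\int d_i\,d(\mu_i+\nu_i)\ge\int d_i\,d(\mu_i-\nu_i)=\frac12\int (d_i')^2dt .
$$

Summing over all $i$ gives $\sum_i\int(d_i')^2dt\le2W+4\sum_i\mathbb E|b_i|$.

For $i\in I_1$ and $t\notin J_i$, we have $d_i(t)=\pm\mathbb E\xi_i=0$. Consequently

$$
\mathbb E\xi_i^2=\mathbb EY_i^2-\mathbb EV_i^2=\int_{J_i}d_i\,dt\le\delta_i^{3/2}\Big(\int(d_i')^2dt\Big)^{1/2}.
$$

The Cauchy–Schwarz inequality finishes the proof. $\triangle$

**Theorem 4.3 (multiplier rule for finitely many constraints).** *Let $n\ge2$ and $sp>n$, and assume* (1.3). *Let $\vartheta$ be Lipschitzian on $U$ and $\varphi_1,\dots,\varphi_m\in\mathcal W^{s,p}(U)$. Suppose that $\bar x$ locally minimizes $\vartheta$ subject to $\varphi=(\varphi_1,\dots,\varphi_m)\le0$. Then for every $\varepsilon>0$ there are $x\in\mathbb B_\varepsilon(\bar x)$ and $\lambda\in\mathbb R^m_+$ with*

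$$
\operatorname{sl}\big(\vartheta+\langle\lambda,\varphi\rangle\big)(x)<\varepsilon,\qquad\sum_j\lambda_j|\varphi_j(x)|\le\varepsilon .
$$

**Proof.** Suppose that the conclusion fails for some $\varepsilon$. Let $L>0$ be a Lipschitz constant of $\vartheta$, and assume that $\vartheta(\bar x)=0$. We write $|\cdot|_1$ for the $\ell^1$ norm on $\mathbb R^m$.

*Step 1: penalization.* Choose $R<\varepsilon$ such that $(L+\varepsilon)R\le\varepsilon/4$, $B:=\mathbb B_R(\bar x)\subset U$, and $\vartheta\ge0$ at the feasible points of $B$. Put $\gamma:=\varepsilon R/4$ and

$$
Z:=\big\{x\in B\ \big|\ \vartheta(x)+k|\varphi(x)_+|^2+\tfrac\varepsilon2|x-\bar x|\le\gamma\big\}.
$$

As $k\to\infty$, the intersections of these compact sets with the boundary of $B$ decrease to the empty set. Fix $k>0$ with $Z\subset\operatorname{int}B$. Note that $\bar x\in Z$ and that $k|\varphi_+|^2\le\varepsilon/4$ on $Z$.

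Choose $\nu>0$ with $\nu\max_B|\varphi|_1\le\gamma/4$, and define

$$
\Phi:=\vartheta+k|\varphi_+|^2+\nu\sum_j\varphi_j,\qquad\lambda(x):=2k\varphi(x)_++\nu(1,\dots,1),\qquad\Lambda(x):=\lambda(x)+[-\nu,\nu]^m .
$$

Then $\Lambda(x)\subset\mathbb R^m_+$, and

$$
\Phi(u)-\Phi(\bar x)+\tfrac\varepsilon2|u-\bar x|\ge\gamma/2\quad\text{for }u\in B\setminus Z. \tag{4.1}
$$

For $x\in Z$ and $\lambda\in\Lambda(x)$ we have $\sum\lambda_j|\varphi_j(x)|\le\varepsilon/2+\gamma/2<3\varepsilon/4$. By uniform continuity there is $r_0>0$ such that, for all $x\in Z$, $\lambda\in\Lambda(x)$ and $u\in\mathbb B_{r_0}(x)$,

$$
u\in B,\qquad\sum_j\lambda_j|\varphi_j(u)|\le\varepsilon,\qquad k|\varphi(u)-\varphi(x)|\le\nu/2. \tag{4.2}
$$

Finally, put $W:=\operatorname{diam}\varphi(B)$ and choose $\eta>0$ with

$$
km\eta(1+2W)<\gamma/2,\qquad4km\eta\le\nu/2. \tag{4.3}
$$

*Step 2: an ordered cover.* Put $A:=1+3L/\varepsilon$. Cover the rough points of $Z$ by Lemma 2.1 with $q=3$, and cover every other point of $Z$ by a sufficiently small ball centered there. By compactness, $Z$ is covered by finitely many balls $\mathbb B_{r_i}(z_i)$, $i=1,\dots,I$, with $z_i\in Z$ and $Ar_i\le r_0$, having the following property. With

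$$
\varrho_i:=3Lr_i/\varepsilon,\qquad\delta_i:=\omega(z_i,Ar_i),
$$

the indices split into two sets $I_0$ and $I_1$ such that

$$
k\delta_i^2\le\varepsilon\varrho_i/2\ \text{ for }i\in I_0,\qquad\sum_{i\in I_1}\delta_i^3\le\eta^2. \tag{4.4}
$$

Number the balls so that the levels $\ell_i:=\vartheta(z_i)-2Lr_i$ are nonincreasing in $i$. Assign to each $x\in Z$ the index $\iota(x)$ of a ball containing it. Then

$$
\ell_i<\vartheta(x)\le\ell_i+\varepsilon\varrho_i\quad\text{and}\quad\mathbb B_{\varrho_i}(x)\subset\mathbb B_{Ar_i}(z_i)\qquad\text{for }i=\iota(x). \tag{4.5}
$$

*Step 3: one random move.* Fix $x\in Z$ and $i=\iota(x)$. Write $\Delta\vartheta:=\vartheta(u)-\vartheta(x)$, and similarly for other functions.

Let $\lambda\in\Lambda(x)$. By (4.2) and our assumption, $\vartheta+t\langle\lambda,\varphi\rangle$ has slope at least $\varepsilon$ on $\mathbb B_{\varrho_i}(x)$ for all $t\in[0,1]$. Lemma 4.1 and (F3) give $u\in\mathbb B_{\varrho_i}(x)$ with

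$$
\max\{\Delta\vartheta,\ \Delta\vartheta+\langle\lambda,\Delta\varphi\rangle\}\le-\varepsilon\varrho_i .
$$

By (4.5), this $u$ lies in the compact set $K(x):=\{u\in\mathbb B_{\varrho_i}(x)\mid\vartheta(u)\le\ell_i\}$.

Apply the minimax theorem to $\Lambda(x)$ and the convex hull of $\{(\Delta\vartheta,\Delta\varphi)\mid u\in K(x)\}$. It yields a finitely supported probability $\mathbb P_x$ on $K(x)$ such that

$$
\mathbb E_x\big[\Delta\vartheta+\langle\lambda(x),\Delta\varphi\rangle\big]+\nu|b|_1\le-\varepsilon\varrho_i,\qquad b:=\mathbb E_x\Delta\varphi .
$$

Put $\xi:=\Delta\varphi-b$. We have

$$
\Delta\Phi\le\Delta\vartheta+\langle\lambda(x),\Delta\varphi\rangle+k|\Delta\varphi|^2,\qquad \mathbb E_x|\Delta\varphi|^2=|b|^2+\mathbb E_x|\xi|^2\le\delta_i^2,
$$

and $k|b|^2\le\frac\nu2|b|_1$ by (4.2). Using (4.4) when $i\in I_0$, we obtain

$$
\mathbb E_x\big[\Delta\Phi+\tfrac\varepsilon2|u-x|\big]+\tfrac\nu2|b|_1\le\begin{cases}0,&i\in I_0,\\ k\,\mathbb E_x|\xi|^2,&i\in I_1.\end{cases} \tag{4.6}
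$$

*Step 4: the process.* Let $X_0:=\bar x$. For $i=1,\dots,I$, draw $X_i$ from $\mathbb P_{X_{i-1}}$ if $X_{i-1}\in Z$ and $\iota(X_{i-1})=i$. Otherwise put $X_i:=X_{i-1}$.

We claim that $X_i\in Z$ implies $\iota(X_i)>i$. If no move occurs at stage $i$, this follows by induction. If a move occurs, then $\ell_{\iota(X_i)}<\vartheta(X_i)\le\ell_i$, and the claim follows from the ordering. Hence $X_I\in B\setminus Z$ with probability one.

Write $\varphi(X_i)-\varphi(X_{i-1})=b_i+\xi_i$, where $b_i$ is the conditional mean given $X_{i-1}$. Put

$$
\mathcal D:=\sum_{i=1}^I\mathbb E|b_i|_1,\qquad\mathcal Q:=\sum_{i\in I_1}\mathbb E|\xi_i|^2 .
$$

Summing (4.6) and using (4.1) gives

$$
\gamma/2+\tfrac\nu2\mathcal D\le k\mathcal Q .
$$

On the other hand, Lemma 4.2 applies to each sequence $\varphi_j(X_i)$, with $J_i=\varphi_j(\mathbb B_{Ar_i}(z_i))$. It gives

$$
\mathcal Q\le m\eta(2W+4\mathcal D)^{1/2}\le m\eta(1+2W+4\mathcal D).
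$$

These two inequalities contradict (4.3). $\triangle$

**Corollary 4.4 (normals to infinite systems and fuzzy optimality conditions).** *Let $n,s,p$ be as in Theorem 4.3. Let $\varphi_t\in\mathcal W^{s,p}(U)$ for $t\in T$, and put $\Sigma:=\{x\in U\mid\varphi_t(x)\le0\text{ for all }t\in T\}$. For every $\bar x\in\Sigma$, $x^*\in\widehat N(\bar x;\Sigma)$ and $\varepsilon>0$, there are $x_\varepsilon\in\mathbb B_\varepsilon(\bar x)$ and finitely many $t_j\in T$, $\lambda_j\ge0$ with*

$$
x^*\in\widehat\partial\Big(\sum_j\lambda_j\varphi_{t_j}\Big)(x_\varepsilon)+\varepsilon\mathbb B,\qquad\sum_j\lambda_j|\varphi_{t_j}(x_\varepsilon)|\le\varepsilon .
$$

*Moreover,* (K) *holds for constraints of class $\mathcal W^{s,p}$.*

**Proof.** Let $w$ be as in the proof of Theorem 3.1. For small $r<\varepsilon/4$, it is positive at the points of $\Sigma$ on the boundary of $\mathbb B_r(\bar x)$. By compactness, finitely many constraints already exclude all boundary points where $w\le0$. A minimizer of $w$ over the ball subject to these constraints is therefore interior. Apply Theorem 4.3 there with $\varepsilon/2$, and then (F1) and (F2). This proves the first assertion.

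For (K), take the family $\langle y^*,f\rangle$, $y^*\in\Theta_+$, so that $\Sigma=f^{-1}(-\Theta)$. We use the fuzzy sum rule [3, Theorem 2]: if a finite sum of l.s.c. functions $g_i$ on $\mathbb R^n$ has a finite local minimum at $\bar x$, then for each $\delta>0$ there are $x_i\in\mathbb B_\delta(\bar x)$ with

$$
|g_i(x_i)-g_i(\bar x)|\le\delta,\qquad 0\in\sum_i\widehat\partial g_i(x_i)+\delta\mathbb B .
$$

Apply it with $\delta=\varepsilon/2$ to $\vartheta$ and the indicators of $\Omega$ and $\Sigma$. Then approximate the resulting normal to $\Sigma$ by the first assertion with $\varepsilon/2$. $\triangle$

## 5 Metric Regularity of Cone-Constrained Sobolev Systems

**Theorem 5.1 (scalarized evaluation of the exact regularity bound).** *Let $n\ge2$, assume* (1.2), *and let the constraints be of class $\mathcal W^{s,p}$. Then* (R) *holds. If $f(\bar x)=0$, it holds as an equality.*

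**Proof.** Take $\mu>\mu_1>\mu_2>a(\bar x)$. Choose $\eta>0$ such that $\mathbb B_\eta(\bar x)\subset U$ and the supremum in (R) is less than $\mu_2$. By convex duality, as in [10, (6.5)],

$$
\psi_y(x):=d(y;F(x))=\max\{\langle y^*,f(x)-y\rangle\mid y^*\in\Theta_+,\ \|y^*\|\le1\}.
$$

Given $(x_0,y)$ near $(\bar x,0)$, let $\widehat x$ minimize $\psi_y+\mu^{-1}|\cdot-x_0|$ over $\mathbb B_\eta(\bar x)$. Then $|\widehat x-x_0|\le\mu\psi_y(x_0)$ and $\psi_y(\widehat x)\le\psi_y(x_0)$. So if $(x_0,y)$ is close enough to $(\bar x,0)$, the point $\widehat x$ is interior and

$$
\psi_y(\widehat x)+\|y\|+\|f(\widehat x)-f(\bar x)\|<\eta. \tag{5.1}
$$

Suppose that $\psi_y(\widehat x)>0$. Since $\operatorname{sl}\psi_y(\widehat x)\le1/\mu$, (F2) and Theorem 3.1 give $x_k\to\widehat x$, $y_k^*\in\Theta_+$ and $x_k^*\in\widehat\partial\langle y_k^*,f\rangle(x_k)$ with

$$
\|y_k^*\|\le1,\qquad|x_k^*|<1/\mu_1,\qquad\langle y_k^*,f(x_k)-y\rangle\to\psi_y(\widehat x).
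$$

The inequality $\langle y_k^*,f(x_k)-y\rangle\le\|y_k^*\|\psi_y(x_k)$ forces $\|y_k^*\|\to1$. By (5.1), $\limsup|\langle y_k^*,f(\bar x)\rangle|<\eta$. Dividing $x_k^*$ and $y_k^*$ by $\|y_k^*\|$ now contradicts the choice of $\eta$.

Thus $y\in F(\widehat x)$, and so $d(x_0;F^{-1}(y))\le\mu\,d(y;F(x_0))$. This proves (R).

Finally, let $f(\bar x)=0$ and $\mu>\operatorname{reg}F(\bar x,0)$. For $x$ near $\bar x$, a unit vector $v\in Y$ and small $t>0$, there is $u$ with $|u-x|\le\mu t$ and $f(x)-tv\in f(u)+\Theta$. For $y^*\in\Xi$ this gives $\langle y^*,f(u)-f(x)\rangle\le-t\langle y^*,v\rangle$. Hence $\operatorname{sl}\langle y^*,f\rangle(x)\ge1/\mu$, and (F1) yields $a(\bar x)\le\mu$. $\triangle$

## 6 Sharpness of the Thresholds

Both lower bounds follow from one construction.

**Theorem 6.1 (a system below the threshold).** *Let $n\ge2$, $s>0$, $1\le p<\infty$, and $(2s-1)p<2n-1$. There are $c>0$ and functions $G,h\in\mathcal W^{s,p}(\operatorname{int}\mathbb B)$ with $G(0)=h(0)=0$ such that, on $\operatorname{int}\mathbb B$,*

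$$
G+h^2\ge0\qquad\text{and}\qquad\operatorname{sl}(G+\tau h)\ge c\ \text{ for all }\tau\in[-1,1].
$$

The functions have three kinds of descent. At most points there is a common direction of descent toward a system of arcs. Along the arcs, $h$ is constant and $G$ decreases. On the Cantor set where the arcs accumulate, $(h,G)$ lies above a chord joining two nearby values, and the endpoint that gives descent depends on $\tau$.

To reach all orders $s$, we need a way of gluing smooth functions without creating minima. Call a smooth function *minimum-free* on a set if it has no point there with zero gradient and positive semidefinite Hessian. Fix a smooth even function $\chi$ with $\chi(t)=|t|$ for $|t|\ge1$ and $\chi''>0$ on $(-1,1)$, and put

$$
\min\nolimits_\eta(u,v):=\tfrac12\big(u+v-\eta\chi((u-v)/\eta)\big).
$$

This equals $\min\{u,v\}$ where $|u-v|\ge\eta$, and it commutes with adding the same quantity to $u$ and $v$.

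**Lemma 6.2 (regularized minima).** *Let $u,v$ be smooth near a compact set $K$. Suppose that $u$ is minimum-free on $K$ and $\nabla v\ne0$ on $K$. Then $\min_\eta(u,v)$ is minimum-free on $K$ for all small $\eta>0$.*

**Proof.** With $\lambda:=(1-\chi')/2$, the gradient is $\lambda\nabla u+(1-\lambda)\nabla v$ and the Hessian is

$$
\lambda\nabla^2u+(1-\lambda)\nabla^2v-\frac{\chi''}{2\eta}(\nabla u-\nabla v)\otimes(\nabla u-\nabla v).
$$

Suppose that the assertion fails at points $x_k\to x$ with $\eta_k\to0$ and $\lambda_k\to\lambda$. Then $\lambda(\nabla u-\nabla v)(x)=-\nabla v(x)\ne0$, so $\lambda>0$. If $\lambda=1$, then $\nabla u(x)=0$ and $\nabla^2u(x)\succeq0$, which is excluded. If $0<\lambda<1$, the values of $\chi''$ stay bounded away from zero. The Hessians then have a negative eigenvalue for large $k$, again a contradiction. $\triangle$

**Proof of Theorem 6.1.** Since $p\ge1$, the assumption implies

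$$
s<1+(n-1)/p. \tag{6.1}
$$

For an integer $N\ge4$ put $\beta:=1/N$ and $\rho:=\beta^2/4$. The quantity

$$
\zeta:=(2N-1)\beta^p\rho^{\,n-sp}
$$

is $O\big(N^{(2s-1)p-(2n-1)}\big)$ as $N\to\infty$. Fix $N$ with $\zeta<1$, and define $\alpha\in(0,1)$ by $\rho^\alpha=\beta$. Below, $c$ and $C$ denote positive constants that may depend on $N$ but not on the generation $j$.

*Step 1: cells and arcs.* For $|i|\le N-1$ put

$$
a_i:=i\beta e_1,\qquad S_i(x):=a_i+\rho x,\qquad P:=\mathbb B\setminus\bigcup_iS_i(\operatorname{int}\mathbb B).
$$

In the closed upper half of the $(x_1,x_2)$-plane draw the following oriented smooth arcs in $P$:

- the segment from $e_2$ to $S_0(e_2)$;
- the segment from $S_{N-1}(e_1)$ to $e_1$;
- for $-N+1\le i\le N-2$ with $i\ne-1$, an arc from $S_i(e_1)$ to $S_{i+1}(e_2)$;
- an arc from $S_{-1}(e_1)$ to the *junction* $\frac\beta2e_2$, which lies on the first segment. This arc ends with a horizontal piece.

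The arcs meet the boundary of $P$ only at their ends and are radial near the boundary spheres. Add their images under $x\mapsto-x$, and call the union $\Gamma$. Keep each arc of the last two types in the strip between the corresponding centers, and let it leave the axis after a short initial piece. Then all the arcs are disjoint except at the two junctions. When working near the boundary of $P$, we prolong the arcs radially a little beyond it.

*Step 2: the functions $h,g$ near $P$.* Define affine maps of the $(h,g)$-plane by

$$
A_i(h,g):=\big(i\beta+\beta h,\ -i^2\beta^2-2i\beta^2h+\rho g\big).
$$

In terms of $\kappa:=g+h^2$, the map $A_i$ acts by

$$
(h,\kappa)\mapsto(i\beta+\beta h,\ 3\rho h^2+\rho\kappa). \tag{6.2}
$$

Near the unit sphere prescribe

$$
h(x)=x_1/|x|,\qquad\kappa(x)=1-|x|+x_2^2 .
$$

Near the inner spheres prescribe $(h,g)\circ S_i=A_i\circ(h,g)$. The values of $(h,\kappa)$ at the ends of the arcs are then

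| point | $\pm e_1$ | $\pm e_2$ | $S_i(\pm e_1)$ | $S_i(\pm e_2)$ |
|---|---|---|---|---|
| $(h,\kappa)$ | $(\pm1,0)$ | $(0,1)$ | $((i\pm1)\beta,\,3\rho)$ | $(i\beta,\rho)$ |

Near the upper junction prescribe $h=0$ and $\kappa=2\rho+(x_2-\beta/2)-x_1$. Use the reflected formula near the lower junction.

On every arc, $h$ has the same constant value near all the prescribed places. The prescribed values of $\kappa$ strictly decrease in the direction of travel, and the derivative of $\kappa$ in that direction is negative at those places. We can therefore interpolate along the arcs and extend by a partition of unity. This gives smooth functions $h,g$ near $P$ such that

$$
\text{along each arc, }h\text{ is constant, }\ \kappa\ge0,\ \text{ and }g\text{ decreases at rate at least }c. \tag{6.3}
$$

*Step 3: descent toward the arcs.* We construct a continuous function $D\ge0$ near $P$ with the following properties:

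**(a)** $D\circ S_i=\beta D$ near the unit sphere;

**(b)** $D=0$ on $\Gamma$, $D\ge c\,d(\cdot;\Gamma)$ on $P$, and $\operatorname{sl}D\ge c$ on $P\setminus\Gamma$;

**(c)** $D$ is locally of class $W^{s,p}$.

Choose a smooth function $\varpi$ on $(0,\infty)$ with $\varpi'>0$, $\varpi(t)=t$ for $t\le2\rho$, and $\varpi(t)\ge2$ for $t\ge3\rho$. Start with $\alpha\log|x|$ and take successive regularized minima with the functions $\alpha\log\varpi(|x-a_i|)$, $i\ne0$. By Lemma 6.2 we obtain a smooth function $u_0$ that is minimum-free on $P$. It equals $\alpha\log|x|$ near the unit sphere and $\alpha\log|x-a_i|$ near the $i$th inner sphere.

Next define a function $V$ near $\Gamma$. Near a junction, taken as the origin, with the three branches in the unit directions $v_1,v_2,v_3$, put

$$
V(x):=|x|\prod_{l=1}^3\Big|\frac x{|x|}-v_l\Big| .
$$

Near each point of a branch other than the origin, this is $d(x;\Gamma)$ times a smooth positive factor. Using a partition of unity, extend $V$ so that it has that form near every point of $\Gamma$ other than the junctions. Take the factor to be $|x|^{\alpha-1}$ near the unit sphere and $|x-a_i|^{\alpha-1}$ near the inner spheres.

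On a small closed neighborhood $O$ of $\Gamma$, the function $V$ is smooth off $\Gamma$ and satisfies $V\ge c\,d(\cdot;\Gamma)$ and $|\nabla V|\ge c$. Near a junction, the gradient bound follows from homogeneity and Euler's identity.

Take $R$ so large that $\log(RV)>u_0+1$ near the relative boundary of $O\cap P$ in $P$. Put

$$
D_0:=\exp\min\nolimits_\eta\big(u_0,\log(RV)\big)\ \text{ on }O\setminus\Gamma,\qquad D_0:=e^{u_0}\ \text{ off }O,\qquad D_0:=0\ \text{ on }\Gamma .
$$

Near $\Gamma$ this function equals $RV$. Apply Lemma 6.2 on the compact subset of $O\cap P$ where $|u_0-\log(RV)|\le1$. For small $\eta$, it shows that $D_0$ is minimum-free on $P\setminus\Gamma$.

For $R$ large, near every boundary sphere $D_0$ is one and the same $\alpha$-homogeneous function of the displacement from the center. This gives (a), and it shows that $D_0$ has no critical points near these spheres off $\Gamma$. Hence the critical set of $D_0$ is a compact subset of $\operatorname{int}P\setminus\Gamma$.

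A $C^2$-small perturbation supported in $\operatorname{int}P\setminus\Gamma$ makes all critical points nondegenerate and keeps the function minimum-free. There are then finitely many of them. By the Morse lemma [8], near each one the function is a positive constant plus $Q(y)$ in suitable smooth coordinates. Here $Q$ is a nondegenerate quadratic form that takes negative values.

In a small ball replace $Q(y)$ by $\upsilon(|y|)Q(y/|y|)$, where $\upsilon$ is smooth, $\upsilon(0)=0$, $\upsilon'>0$, $\upsilon$ is linear near $0$, and $\upsilon(t)=t^2$ beyond a small radius. For $y\ne0$ the new function has nonzero gradient: its radial derivative is nonzero where $Q\ne0$, and its angular gradient is nonzero where $Q=0$. Near $y=0$ it is positively homogeneous of degree one, and its slope at $0$ is positive. The resulting function $D$ satisfies (a) and (b).

For (c), let a function on $\mathbb R^d$ be positively homogeneous of degree one and locally of class $W^{s,p}$ off the origin. Its smooth dyadic pieces have norms $O(2^{-l(1+d/p-s)})$. It is therefore locally of class $W^{s,p}$ everywhere if $s<1+d/p$. Apply this with $d=n-1$ in tubular coordinates along the arcs, and then with $d=n$ at the junctions and the modified critical points. By (6.1) we obtain (c).

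*Step 4: self-similar extension.* Put $H:=(h,g,D)$ on $P$ and $\widetilde A_i(h,g,D):=(A_i(h,g),\beta D)$. The linear part of $\widetilde A_i$ has norm at most $\beta$ for the norm $\max\{|h|,|g|/4,|D|\}$.

Let $H_0$ on $\mathbb B$ be $H$ times a smooth cutoff that equals one near the unit sphere and is supported in a thin collar of it. Define

$$
H_{j+1}:=H\ \text{ on }P,\qquad H_{j+1}:=\widetilde A_i\circ H_j\circ S_i^{-1}\ \text{ on }S_i(\mathbb B).
$$

By the matching conditions near the spheres, $H_1-H_0$ is continuous, compactly supported in $\operatorname{int}\mathbb B$, and of class $W^{s,p}$.

For a word $\sigma$ of length $j$, let $S_\sigma$ and $A_\sigma$ denote the corresponding compositions. The difference $H_{j+1}-H_j$ is a sum of $(2N-1)^j$ terms with disjoint supports. Each term is $(H_1-H_0)\circ S_\sigma^{-1}$ followed by a linear map of norm at most $\beta^j$. Consequently

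$$
\|H_{j+1}-H_j\|_\infty\le C\beta^j,\qquad\|H_{j+1}-H_j\|^p_{W^{s,p}(\mathbb R^n)}\le C\zeta^j .
$$

For noninteger $s$, we used that at most two terms contribute at any pair of points in the double integral.

Thus $H_j$ converges to a continuous extension $H=(h,g,D)$ on $\mathbb B$ whose components lie in $\mathcal W^{s,p}(\operatorname{int}\mathbb B)$. It satisfies $H\circ S_i=\widetilde A_i\circ H$. Since $S_0$ fixes the origin, $H(0)=0$. Put

$$
G:=g+C_*D,
$$

with a large constant $C_*$.

*Step 5: the inequalities.* The ball is the union of the shells $S_\sigma(P)$ and the Cantor set $E:=\bigcap_j\bigcup_{|\sigma|=j}S_\sigma(\mathbb B)$.

Let $|\sigma|=j$. Since $h$ is bounded, $\kappa\circ S_\sigma$ is $C\beta^j$-Lipschitzian on $P$. It is nonnegative on $\Gamma$ by (6.2) and (6.3), while $D\circ S_\sigma\ge c\beta^jd(\cdot;\Gamma)$. For large $C_*$ we get $G+h^2=\kappa+C_*D\ge0$ on all shells, and by continuity on $E$.

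Now fix $|\tau|\le1$ and $x\in\operatorname{int}\mathbb B$. There are three cases.

*Case 1: $x\in S_\sigma(P\setminus\Gamma)$.* Here $g+\tau h$ is smooth near $x$, with gradient of norm at most $C(\beta/\rho)^j$, while $\operatorname{sl}D(x)\ge c(\beta/\rho)^j$. For large $C_*$, the slope of $G+\tau h$ is at least $1$.

*Case 2: $x\in S_\sigma(\Gamma)$.* Some arc continues forward from $x$. Indeed, an arc ending at $S_\sigma S_i(\pm e_2)$ continues in a shell of the next generation. One ending at a junction continues along the vertical segment. One ending at $S_\sigma(\pm e_1)\in\operatorname{int}\mathbb B$ continues in the parent shell.

Along this arc $D=0$ and $h$ is constant. Under the self-similarities, lengths and differences of $g$ at constant $h$ are scaled by the same power of $\rho$. By (6.3), the slope is at least $c$.

*Case 3: $x\in E$.* The closed set $\{|h|\le1,\ \kappa\ge0,\ D=0\}$ is invariant under the contractions $\widetilde A_i$, so it contains $H(E)$. If $z=S_i(z')$ with $z'\in E$ and $t:=|h(z')|$, then (6.2) and $\beta\ge6\rho$ give

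$$
g(z)+1=1-h(z)^2+\kappa(z)\ge\beta(1-t)+3\rho t^2\ge3\rho .
$$

Since $(h,g)(\pm e_1)=(\pm1,-1)$, every value of $(h,g)$ on $E$ lies at height at least $3\rho$ above the segment joining these two values.

For any $j\ge1$, write $x=S_\sigma(z)$ with $|\sigma|=j$ and $z\in E$, and apply $A_\sigma$. We find that $(h,g)(x)$ lies at height at least $3\rho^{j+1}$ above the segment joining the values at $S_\sigma(\pm e_1)$. The function $D$ vanishes at all three points. Hence at one of the points $S_\sigma(\pm e_1)$, the value of $G+\tau h$ is at least $3\rho^{j+1}$ less than at $x$. Both points are within $2\rho^j$ of $x$, so the slope is at least $3\rho/2$. $\triangle$

**Proof of Theorem 1.1.** The sufficiency statements are Theorem 3.1, Corollary 4.4 and Theorem 5.1.

Suppose that (1.2) fails, and take $G,h$ from Theorem 6.1. Let $U$ be a neighborhood of $0$ on which $|h|\le1$. Give $Y=\mathbb R^2$ the maximum norm, and put

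$$
\Theta:=\mathbb R^2_+,\qquad f:=(G+h,\ G-h).
$$

Then $\psi:=\max\{f_1,f_2\}=G+|h|\ge0=\psi(0)$ on $U$, so $0\in\widehat\partial\psi(0)$. On the other hand, (F1) gives

$$
|x^*|\ge c(y_1^*+y_2^*)\quad\text{whenever }y^*\in\mathbb R^2_+,\ x\in U,\ x^*\in\widehat\partial\langle y^*,f\rangle(x). \tag{6.4}
$$

Thus (S) fails for $\Lambda=\{(1,0),(0,1)\}$ and $\varepsilon<c$. Moreover $a(0)\le1/c$, while $F^{-1}(-t,-t)=\emptyset$ for every $t>0$. So $F$ is not metrically regular around $(0,0)$, and (R) fails.

Suppose now that $n\ge3$ and (1.3) fails. Then $(2s-1)p<2(n-1)-1$, so the preceding mapping $f$ exists on an open set $U\subset\mathbb R^{n-1}$. Consider on $U\times\mathbb R$ the problem

$$
\text{minimize }\ t\ \text{ subject to }\ f_1(x)-t\le0,\quad f_2(x)-t\le0 .
$$

Its constraints are of class $\mathcal W^{s,p}$, and the origin is a solution. The inclusion in (K) would provide $y^*\in\mathbb R^2_+$ and a regular subgradient $x^*$ of $\langle y^*,f\rangle$ with $|x^*|\le\varepsilon$ and $|1-y_1^*-y_2^*|\le\varepsilon$. By (6.4), this is impossible for $\varepsilon<c/(1+c)$. $\triangle$

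Two cases of the multiplier rule remain undecided here: whether (1.3) is necessary for $n=2$, and whether it is sufficient for continuous constraints when $sp\le n$.
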